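# What one absorption-time distribution determines: growth-fragmentation models and random affine recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be learnt about an absorbing process when only its absorption time is recorded and its initial state has an unknown law. Consider the growth-fragmentation model of Kovacevic and Pflug, with a smooth fragmentation density vanishing near 0 and an initial capital in a compact subset of $(1,\infty)$. We prove that one absorption-time distribution determines the growth rate, the jump rate, the fragmentation density and the initial law. Its tail, known up to a constant factor, is enough. For general affine recursions with positive coefficients, under conditions of absolute continuity, integrability, non-degeneracy and non-resonance, the same information determines the law of the multiplier. The reason is that the moments of the multiplier can be read from poles on the second sheet of a generating function. Over compact parameter classes, we deduce a consistent estimator of the absorption probability that uses only jump counts, and we show that the fragmentation law cannot be estimated from these counts at a polynomial rate.

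## 1 Introduction

In the poverty-trap model of Kovacevic and Pflug (2011), the excess of a capital over the level 1 grows exponentially, and at Poisson times the capital is multiplied by a random fraction. The interval $\Gamma=[0,1]$ is absorbing. Azaïs and Genadot (2015) estimate the absorption probability $p(x)$, and the probability $t_m(x)$ of absorption at the $m$th jump, from a complete record of the dates and sizes of the losses. Such a record requires the capital to be measured at every shock. Duration data are much poorer. They tell us when a household fell into the trap, but not what it owned at the start or what it lost on the way. We show that they can nevertheless determine $p(x)$ and $t_m(x)$ for every $x$.

Later work on this model treats the direct problem, with known parameters (Henshaw et al., 2023; Flores-Contró, 2024). The classical inverse first-passage problem also takes the dynamics as known. It looks for a barrier (Ekström and Janson, 2016), or for an initial law and a time change (Davis and Pistorius, 2015). Results that recover the dynamics use other information. Bal and Chou (2004) reconstruct diffusions from exit times with a known starting point. Kwaśnicki (2020) recovers a random walk from the restrictions of all its marginals to a half-line. Belomestny and Panov (2013) start from the law of an exponential functional, which corresponds here to the whole function $p$. In duration analysis, the standard results separate dynamics from unobserved heterogeneity by means of covariates (Elbers and Ridder, 1982). The closest to our question is Abbring (2012), where a Lévy process crosses a random threshold without overshoot. In our setting there is no covariate, the threshold is crossed by a jump, and both the jump law and the initial law are unknown.

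We prove two identification theorems.

- Theorem 3.2 concerns any recursion $U_m=(U_{m-1}-B_m)/A_m$ that satisfies Assumption 2.1. The late hazard rates of its absorption time determine the law of $A$, although the laws of $B$ and $U_0$ and the dependence between $A$ and $B$ are unknown.
- Theorem 3.4 concerns the growth-fragmentation model in continuous time, with a smooth fragmentation density vanishing near 0 and a compactly supported initial law. There the late hazard rates determine every parameter, including the initial law.

The proofs continue the generating function of the survival probabilities to its first branch point on the positive axis, turn round that point, and return on the other sheet. Near the origin, the poles of the new sheet are exactly the points $1/\mathbb E A^j$. Integer exponents are singled out because affine maps preserve polynomials. Reading information from second-sheet poles is a standard idea in scattering theory (Dyatlov and Zworski, 2019); see Katriel (2011) for such poles in a random walk. We also use the exponential change of measure from the theory of perpetuities (Kesten, 1973; Goldie, 1991), and power series of the kind studied by Patie (2012). To our knowledge, the location of these poles and the two theorems are new.

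The results need light tails. They include fragmentation laws that vanish near 0, as assumed in Appendix C of Azaïs and Genadot (2015). They do not cover densities that behave like a power near 0, such as the one used in the simulations of that paper.

Section 2 sets up the problem and Section 3 states the results. Appendix A contains the lemmas and Appendix B the proofs. Appendix C shows that some restriction on the initial law is necessary.

## 2 Problem formulation

### 2.1 The growth-fragmentation model

Let $r,\lambda>0$. The process $(X_t)$ starts from $X_0$, whose law $\nu$ is carried by $(1,\infty)$. Between jumps it follows $x'=r(x-1)^+$. The interarrival times $S_m$ are exponential with rate $\lambda$, and the $m$th jump multiplies the state by $Y_m\in(0,1)$. We write $G$ for the common law of the $Y_m$, and also for its density when there is one. All these variables are independent.

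Let $\tau$ be the hitting time of $\Gamma$ and $N$ the index of the absorbing jump. Both may be infinite. We put
$$p(x)=\mathbb P(N<\infty\mid X_0=x),\qquad t_m(x)=\mathbb P(N=m\mid X_0=x).$$
The information available is the unconditional law of either $\tau$ or $N$.

### 2.2 Affine framework

Let $(A_m,B_m)_{m\ge1}$ be independent copies of a pair $(A,B)\in(0,\infty)^2$, and let $U_0>0$ be independent of them. Define
$$U_m=\frac{U_{m-1}-B_m}{A_m},\qquad N=\inf\{m:U_m\le0\}.$$
The half-line $(-\infty,0]$ is absorbing, and $N>m$ if and only if
$$U_0>W_m:=\sum_{k=1}^mA_1\cdots A_{k-1}B_k .$$
Write
$$H(v)=\mathbb P(U_0>v),\qquad Pf(v)=\mathbb Ef(Av+B),\qquad \varphi(s)=\mathbb EA^s .$$
Reversing the order of the first $m$ pairs gives $\mathbb P(N>m)=P^mH(0)$.

**Assumption 2.1.**

- **(A1)** For each $t\in[0,1]$, the variable $(1-t)A+tB$ has a density, and this density is continuous in $t$ as an element of $L^1$.
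- **(A2)** $\mathbb Ee^{c\sqrt A}<\infty$ for some $c>0$, $B$ has moments of all positive orders, and $\mathbb P(A>1)>0$. The set $\{\varphi<\infty\}$ is an open interval $(-\theta,\infty)$, with $0<\theta\le\infty$.
- **(A3)** $\mathbb EU_0^s<\infty$ for $0<s<\theta$, and $\mathbb P(U_1>U_0)>0$.
- **(A4)** For all large integers $j$, there is no negative integer $k$ with $\varphi(k)=\varphi(j)$.

Condition (A1) holds whenever $(A,B)$ has a joint density, as one sees by approximating that density by continuous functions of compact support. The last part of (A3) says that the process can increase. The non-resonance condition (A4) is automatic if $\theta<\infty$. If $\theta=\infty$, it holds for $cA$ for all but countably many $c>0$.

Under these conditions $\varphi''>0$, and $\varphi$ tends to infinity at both ends of its domain. Put $z_*=1/\min\varphi\ge1$. For $0<z\le z_*$, let $s_-(z)\le s_+(z)$ be the real solutions of $z\varphi(s)=1$. They coincide only at $z_*$, and $s_-<0<s_+$ when $z<1$.

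### 2.3 Some applications

The recursion describes a fund with withdrawals $B_m$ and gross returns $1/A_m$, or a harvested population in a random environment.

It also describes the model of Subsection 2.1. Up to absorption, the value of $X-1$ after the $m$th jump is $U_m$, with
$$A=\frac{e^{-rS}}Y,\qquad B=e^{-rS}\,\frac{1-Y}Y,\qquad \varphi(s)=\frac{\theta}{\theta+s}\,\mathbb EY^{-s},\qquad\theta=\frac\lambda r. \tag{1}$$
This representation appears in Henshaw et al. (2023).

Here $(1-t)A+tB=e^{-rS}(1/Y-t)$. Dilations act continuously on $L^1$, so (A1) holds for every law $G$. Condition (A4) holds because $\theta<\infty$. We have $A>1$ when $S$ is small, and $U_1>U_0$ when $S$ is large. Assumption 2.1 is therefore satisfied as soon as
$$\mathbb Ee^{c/\sqrt Y}<\infty\ \text{ for some }c>0,\qquad \mathbb EX_0^s<\infty\ \text{ for all }s<\lambda/r. \tag{2}$$

## 3 Main results

A tilde marks the quantities attached to a second model.

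### 3.1 The second sheet

For $|z|<1$, let $Q(z)=\sum_{m\ge0}z^m\,\mathbb P(N>m+1)$.

**Proposition 3.1.** *Assume (A1)–(A3). There is a meromorphic function $\mathcal Q$ on a complex neighbourhood of $(-\theta,\infty)$ such that, for every $0<z<1$:*

1. *$\mathcal Q(s_-(z))=Q(z)$;*
2. *if $s_+(z)$ is not an integer, it is not a pole of $\mathcal Q$;*
3. *if $s_+(z)$ is an integer and $s_-(z)$ is not, then $s_+(z)$ is a pole of $\mathcal Q$.*

These conditions involve neither $B$ nor $U_0$.

### 3.2 Identification from the number of jumps

**Theorem 3.2.** *Consider two recursions that satisfy Assumption 2.1. Suppose that, for some $\kappa>0$,*
$$\mathbb P(N>m)=\kappa\,\mathbb P(\tilde N>m)\quad\text{for all large }m. \tag{3}$$
*Then $A$ and $\tilde A$ have the same law.*

Condition (3) says that the hazard rates of $N$ and $\tilde N$ are eventually equal. It holds in particular when their laws coincide.

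**Corollary 3.3.** *If two growth-fragmentation models satisfy (2) and (3), then $\lambda/r=\tilde\lambda/\tilde r$ and $G=\tilde G$. Hence they have the same $p(x)$ and $t_m(x)$ for all $x>1$ and $m\ge1$.*

No density is required here. A change of time unit leaves $N$ unchanged, so jump counts cannot separate $\lambda$ from $r$.

### 3.3 Identification from the absorption time

In the next result the jumps are not counted.

**Theorem 3.4.** *Consider two growth-fragmentation models. Assume that their densities $G,\tilde G$ belong to $C^\infty[0,1]$ and vanish near $0$, and that $\nu,\tilde\nu$ have compact support in $(1,\infty)$. Suppose that, for some $\kappa>0$,*
$$\mathbb P(\tau>t)=\kappa\,\mathbb P(\tilde\tau>t)\quad\text{for all large }t.$$
*Then $\kappa=1$ and $(r,\lambda,G,\nu)=(\tilde r,\tilde\lambda,\tilde G,\tilde\nu)$.*

Within this class, the law of the remaining lifetime of the survivors at any one date thus determines the whole model. This includes the initial wealth of those who were absorbed before that date.

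### 3.4 Estimation of the absorption features

Fix $0<\varepsilon\le1/4$. Let $\mathcal K$ be the set of triples $\xi=(\theta,G,\nu)$ with $\theta\in[\varepsilon,1/\varepsilon]$, $G$ a law on $[\varepsilon,1-\varepsilon]$ and $\nu$ a law on $[1+\varepsilon,1/\varepsilon]$. It is compact for weak convergence.

Suppose that $n$ independent individuals are each followed for at most $M_n$ jumps, where $M_n\to\infty$. Let $\hat\xi_n=(\hat\theta_n,\hat G_n,\hat\nu_n)$ be a measurable minimizer over $\mathcal K$ of
$$\sum_{m\le M_n}2^{-m}\Big|\mathbb P_\xi(N>m)-\frac1n\sum_{i\le n}\mathbf 1_{\{N_i>m\}}\Big|.$$
Let $\hat p_n$ and $\hat t_{m,n}$ be the absorption features of $(\hat\theta_n,\hat G_n)$.

**Corollary 3.5.** *If the true parameter lies in $\mathcal K$, then almost surely $\hat\theta_n\to\theta$, $\hat G_n\to G$ weakly, and*
$$\hat p_n(x)\to p(x),\qquad \hat t_{m,n}(x)\to t_m(x)\qquad(x>1,\ m\ge1).$$
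*On the other hand, for $n\ge2$, every estimator of $G$ based on $N_1,\dots,N_n$ has maximal risk over $\mathcal K$ at least $c(\log n)^{-2}$ in the 1-Wasserstein distance, where $c>0$ is an absolute constant.*

## Appendix A. Some technical lemmas

We use three classical results.

- **Krein's theorem** (Krein, 1962). Let $k\in L^1(\mathbb R)$, and suppose that $1-\int e^{i\xi w}k(w)\,dw\ne0$ for all real $\xi$. Then $F\mapsto F-\int_0^\infty k(y-\cdot)F(y)\,dy$ is Fredholm on $C_0[0,\infty)$. Its index is the winding number of that function as $\xi$ increases.
- **The analytic Fredholm theorem** (Dyatlov and Zworski, 2019, Appendix C). A holomorphic family of Fredholm operators on a connected open set has a meromorphic inverse if it is invertible at one point. The same holds for $I-T_s$ when $T_s$ is compact and meromorphic, with principal parts of finite rank.
- **Hardy's criterion** (see Stoyanov and Lin, 2013). A positive measure on $[0,\infty)$ that integrates $e^{c\sqrt a}$ for some $c>0$ is determined by its moments among measures on $[0,\infty)$.

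Unless otherwise stated, (A1)–(A3) are in force. For $\gamma>-\theta$, let $E_\gamma$ be the space of continuous functions $f:[0,\infty)\to\mathbb C$ with $f(v)=o(v^\gamma)$ at infinity. Its norm is $\sup_v(1+v)^{-\gamma}|f(v)|$. By Hölder's inequality, $\mathbb E[A^\gamma(1+B)^k]<\infty$ for all $k$.

For $0<z<1$, put
$$u_z=\sum_{m\ge0}z^mP^{m+1}H .$$
This is the unique bounded solution of $(I-zP)u=PH$, and $u_z(0)=Q(z)$.

**Lemma A.1.** *The function $u_z$ is everywhere positive. Moreover, $\mathbb P(N=\infty)>0$ if and only if $\mathbb E\log A<0$.*

**Proof.** By (A3), $U_0(1-A)>B$ with positive probability. Hence there are $a<1$, $b>0$ and $v_0>b/(1-a)$ such that $\mathbb P(A\le a,B\le b)>0$ and $H(v_0)>0$. From any $v$, a long enough run of such steps takes the chain with kernel $P$ below $v_0$. Thus $u_z(v)>0$.

If $\mathbb E\log A<0$, then $W=\lim W_m$ is finite. After a run of $m$ such steps, $W\le b/(1-a)+a^mW'$, where $W'$ is a copy of $W$ independent of the run. Hence $\mathbb P(W<v_0<U_0)>0$.

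If $\mathbb E\log A\ge0$, then $A_1\cdots A_m\ge1$ at infinitely many stopping times $m$. The corresponding variables $B_{m+1}$ are independent copies of $B$, so $W=\infty$. ∎

**Lemma A.2.** *If $0<z<1$ and $-\theta<\gamma<s_-(z)$, then $u_z\notin E_\gamma$.*

**Proof.** The function $u_z$ is nonincreasing and satisfies $u_z\ge zPu_z$. For $L>0$, put $\bar u(v)=u_z(v\vee L)$ and $A_L=A+B/L$. Then
$$\bar u(v)\ge z\,\mathbb E\bar u(A_Lv)\qquad(v>0).$$
For $v\ge L$ this follows from $Av+B\le A_Lv$. For $v<L$ it holds because $\bar u(v)=\max\bar u$.

Suppose that $u_z\in E_\gamma$, and take $\gamma<\sigma<s_-<0$. The integral $\int_0^\infty\bar u(v)v^{-\sigma-1}dv$ is finite and positive. Integrating the inequality gives $z\,\mathbb EA_L^\sigma\le1$. Letting $L\to\infty$ gives $z\varphi(\sigma)\le1$, which contradicts $\sigma<s_-$. ∎

Let $\mathbb P_s$ be the measure under which the pairs $(A_m,B_m)$ are independent, with their law tilted by $A^s/\varphi(s)$. Define
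$$R=\sum_{k\ge1}\frac{B_k}{A_1\cdots A_k},\qquad h_s(v)=\mathbb E_s(v+R)^s .$$

**Lemma A.3.** *Assume only that $0<z<1$, $s>0$, $z\varphi(s)=1$ and $\mathbb EB^s<\infty$. With $\bar s=s\vee1$,*
$$z\,\mathbb EB^s\le h_s(0)\le\Big(\sum_{k\ge1}(z^k\,\mathbb EB^s)^{1/\bar s}\Big)^{\bar s}. \tag{4}$$
*If $f$ is continuous on $[0,\infty)$, $f(v)=cv^s+o(v^s)$, and $\psi=f-zPf$ is bounded, then*
$$f=\sum_{m\ge0}z^mP^m\psi+c\,h_s .$$

**Proof.** Under $\mathbb P_s$, the $k$th term of $R$ has $s$th moment $z^k\mathbb EB^s$. This gives (4), by Minkowski's inequality or by subadditivity.

Let $R_m$ be the $m$th partial sum of $R$. After $m$ steps from $v$, the chain with kernel $P$ is at $V_m=A_1\cdots A_m(v+R_m)$. Therefore
$$z^m\,\mathbb EV_m^s=\mathbb E_s(v+R_m)^s\uparrow h_s(v).$$
For every $\epsilon>0$ we have $|f(v)-cv^s|\le\epsilon v^s+C_\epsilon$, so $z^mP^mf\to c\,h_s$ pointwise. It remains to iterate $f=\psi+zPf$. ∎

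**Lemma A.4.** *Let $0<z<1$ and $\gamma<s_-(z)$, and suppose that $s=s_+(z)$ is not an integer. Then $h_s$ has no finite expansion $h_s(v)=\sum_kc_kv^{s-k}+O(v^\gamma)$ at infinity, with $k$ ranging over nonnegative integers.*

**Proof.** Put $\alpha=s_+-s_->s$. For $0<\sigma<\alpha$ we have $\mathbb E_sA^{-\sigma}=z\varphi(s-\sigma)<1$ and $\mathbb E_s(B/A)^\sigma<\infty$. Hence $\mathbb E_sR^\sigma<\infty$.

On the other hand, $\mathbb E_sR^\alpha=\infty$. Indeed, $R=(B_1+R')/A_1>R'/A_1$, where $R'$ is a copy of $R$ independent of $A_1$, and $\mathbb E_sA^{-\alpha}=1$.

Suppose that the expansion exists. Then, as $t\downarrow0$, $\mathbb E_s(1+tR)^s$ is a polynomial in $t$ plus $O(t^\beta)$, where $\beta=s-\gamma>\alpha$. Choose the integer $\ell$ with $\ell<\alpha\le\ell+1$, and set
$$\rho(u)=(1+u)^s-\sum_{k\le\ell}\binom sku^k\qquad(u\ge0).$$
Since $s$ is not an integer, $\rho^{(\ell+1)}$ never vanishes. So $\rho$ has constant sign, $|\rho|$ is increasing, and $|\rho(u)|\sim c\,u^{\ell+1}$ at 0 with $c>0$.

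For $\ell\vee s<\sigma<\alpha$ we have $|\rho(u)|\le Cu^\sigma$, so $\mathbb E_s\rho(tR)=o(t^\ell)$. This expectation is also a polynomial plus $O(t^\beta)$. It follows that
$$\mathbb E_s|\rho(tR)|=O(t^{\beta'}),\qquad\beta'=\beta\wedge(\ell+1).$$
If $\alpha=\ell+1$, Fatou's lemma gives $\mathbb E_sR^\alpha<\infty$. Otherwise $\beta'>\alpha$, and the same conclusion follows from $|\rho(1)|\,\mathbb P_s(R>1/t)=O(t^{\beta'})$. Both cases are impossible. ∎

**Lemma A.5.** *For $\gamma>-\theta$, the operator $P$ is bounded on $E_\gamma$, and $PH\in E_\gamma$. If $0<z\le z_*$ and $\gamma<s_-(z)$ is close enough to $s_-(z)$, then $I-zP$ is Fredholm of index $-1$ on $E_\gamma$.*

**Proof.** The substitution $F(y)=e^{-\gamma y}f(e^y-1)$ identifies $E_\gamma$ with $C_0[0,\infty)$. It turns $P$ into the operator
$$F\mapsto\mathbb E\big[D_t^\gamma F(y+\log D_t)\big],\qquad D_t=(1-t)A+tB+t,\quad t=e^{-y}.$$
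Let $k_t$ be the density of the measure $\mathbb E[D_t^\gamma;\log D_t\in\cdot]$. By (A1) and the bounds $A\wedge1\le D_t\le1+A+B$, the map $t\mapsto k_t$ is continuous from $[0,1]$ to $L^1(\mathbb R)$. The operator is therefore bounded, and it sends bounded measurable functions that vanish at infinity into $C_0$. Since $H(v)=o(v^\gamma)$ by (A3), we get $PH\in E_\gamma$.

Replace $k_t$ by $k_0$. The difference between the two kernels is continuous in $y$ with values in $L^1$, and tends to 0 as $y\to\infty$. By the Arzelà–Ascoli theorem, it defines a compact operator. The Fourier transform of $k_0$ is $\varphi(\gamma+i\xi)$. By Krein's theorem, the index of $I-zP$ is thus the winding number of $1-z\varphi(\gamma+i\xi)$, provided this function does not vanish.

By the Riemann–Lebesgue lemma, $\varphi$ tends to 0 at infinity uniformly in closed vertical strips. So $1-z\varphi$ has finitely many zeros in each such strip. Since $A$ has a density, the only zero on the line $\operatorname{Re}s=s_-$ is $s_-$ itself.

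Let $z<z_*$. On vertical lines strictly between $s_-$ and $s_+$ we have $|z\varphi|<1$, so the winding number is 0. Moving the line to the left of the simple zero $s_-$ lowers it to $-1$, by the argument principle.

For $z=z_*$, choose a thin closed strip about $s_-(z_*)$ that contains only the double real zero. For $z$ slightly below $z_*$, Rouché's theorem shows that the only zeros in this strip are $s_\pm(z)$. The winding number on its left edge is then $-1$, and by continuity it is still $-1$ at $z_*$. ∎

**Lemma A.6.** *Let $\zeta$ be real-analytic on an open interval, with a single critical point $s_*$, at which $\zeta''\ne0$. Suppose that $\zeta$ maps both sides of $s_*$ onto the same interval $J$, with inverse branches $s_\pm$. Let $\mathcal Q$ be meromorphic near the domain of $\zeta$. Put $Q_\pm=\mathcal Q\circ s_\pm$, and assume that $\Delta=Q_+-Q_-\not\equiv0$.*

*Take a second such system, for which $\tilde J$ has the same non-critical endpoint as $J$. Suppose that, for some $\kappa\neq0$, $Q_--\kappa\tilde Q_-$ agrees with an entire function on a subinterval of $J\cap\tilde J$. Then $J=\tilde J$ and $\Delta=\kappa\tilde\Delta$.*

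**Proof.** Near $\zeta(s_*)$, the branches $s_\pm(z)$ are the two values of a holomorphic function of $\sqrt{z-\zeta(s_*)}$. Continuation round a small circle therefore exchanges $Q_-$ and $Q_+$. Since $\Delta\not\equiv0$, the function $Q_-$ has no meromorphic extension to a neighbourhood of $\zeta(s_*)$. The same holds in the second system.

Hence neither critical value lies inside the other interval, and $J=\tilde J$. Continue the given identity round the common critical value, and subtract the original identity. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Proposition 3.1

Throughout, $z=1/\varphi(s)$. We solve $(I-zP)f=PH$ in a space of functions that depends holomorphically on $s$.

**Step 1: approximate solutions.** Fix a real $s_0>-\theta$. Choose $\gamma$ as in Lemma A.5 for $z_0=1/\varphi(s_0)$, with $s_0-\gamma\notin\mathbb Z$, and put $\ell=\lfloor s_0-\gamma\rfloor$. Choose $\gamma'\in(-\theta,\gamma)$ and a disc $D$ centred at $s_0$ on which $\varphi\ne0$, the index of $I-zP$ on $E_\gamma$ remains $-1$, and
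$$\ell<\operatorname{Re}s-\gamma<\operatorname{Re}s-\gamma'<\ell+1 .$$

Put $e_s(v)=(v\vee1)^s$. For $0\le i\le\ell$, locally uniformly in $s\in D$,
$$Pe_{s-i}=\sum_{k=i}^\ell\binom{s-i}{k-i}\mathbb E\big[A^{s-k}B^{k-i}\big]\,e_{s-k}+O\big((1+v)^{\gamma'}\big). \tag{5}$$
To see this, let $\sigma=s-i$ and $\beta=\operatorname{Re}\sigma-\gamma'\in(\ell-i,\ell-i+1)$. The remainder of the Taylor expansion of $(1+u)^\sigma$ to order $\ell-i$ is at most $C(u^\beta+u^{\operatorname{Re}\sigma}\mathbf 1_{\{u>1\}})$ in modulus. Also, $|e_\sigma(a+b)-(a+b)^\sigma|\le2a^{\gamma'\wedge0}$ for $a,b>0$. Taking $u=b/a$ gives
$$\Big|e_\sigma(a+b)-\sum_{k\le\ell-i}\binom\sigma ka^{\sigma-k}b^k\Big|\le C\,(a^{\gamma'}+a^{\gamma'\wedge0})(1+b)^C .$$
For $v\ge1$, put $a=Av$ and $b=B$, and take expectations. For $v\le1$, every term of (5) is bounded.

Define $a_0=1$ and, for $1\le k\le\ell$,
$$\big(\varphi(s)-\varphi(s-k)\big)\,a_k(s)=\sum_{i<k}\binom{s-i}{k-i}\mathbb E\big[A^{s-k}B^{k-i}\big]\,a_i(s). \tag{6}$$
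These functions are meromorphic. If one of them has a pole at $s_0$, multiply all of them, including $a_0$, by the least power of $s-s_0$ that removes the poles there. After shrinking $D$, they are holomorphic and have no common zero.

Put $\Theta_s=\sum_{k\le\ell}a_k(s)e_{s-k}$. Then $\Theta_s\notin E_\gamma$, whereas $(I-zP)\Theta_s\in E_\gamma$ by (5) and (6). The latter function is holomorphic in $s$ with values in $E_\gamma$, because it is pointwise holomorphic and locally uniformly $O((1+v)^{\gamma'})$.

Let $F_s=E_\gamma\oplus\mathbb C\Theta_s$, identified with $E_\gamma\times\mathbb C$. Adding one dimension raises the index by one. Thus
$$I-zP:F_s\longrightarrow E_\gamma \tag{7}$$
is a holomorphic family of Fredholm operators of index 0 on $D$.

**Step 2: continuation.** Suppose that two such discs overlap, with weights $\gamma_1\le\gamma_2$. At a common point $s$ other than the two centres, $F^1_s\subset F_s^2$, because the extra terms of $\Theta_s^1$ belong to $E_{\gamma_2}$.

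If (7) is bijective for $\gamma_2$, it is injective for $\gamma_1$, and hence bijective. If it is bijective for $\gamma_1$, its range for $\gamma_2$ is closed and contains the dense subspace $E_{\gamma_1}$, so it is again bijective. In either case, the two solutions $f_s$ of $(I-zP)f_s=PH$ coincide.

Now let $s_0<0$ and $\varphi(s_0)>1$. Then $F_{s_0}$ consists of bounded functions and $z_0<1$. So (7) is injective at $s_0$, and $f_{s_0}=u_{z_0}$.

Apply the analytic Fredholm theorem along chains of overlapping discs. It shows that $\mathcal Q(s)=f_s(0)$ is well defined and meromorphic on the union of all the discs. This proves assertion 1.

**Step 3: non-integer points.** Let $s_0=s_+(z_0)\notin\mathbb Z$, with $z_0<1$. By Lemma A.3, an element of the kernel of (7) at $s_0$ is a multiple of $h_{s_0}$. By Lemma A.4, $h_{s_0}\notin F_{s_0}$. So (7) is injective, hence invertible, at $s_0$. This proves assertion 2.

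**Step 4: integer points.** Let $s_0=s_+(z_0)=j$ be an integer, with $z_0<1$ and $s_-(z_0)\notin\mathbb Z$. None of the factors $\varphi(s)-\varphi(s-k)$ in (6) vanishes at $j$, so $a_0=1$. Note also that $\gamma<0$ and $\ell\ge j$.

Induction in (6) gives $a_k(j)=0$ for $k>j$. Hence $\Theta_j$ agrees on $[1,\infty)$ with the polynomial $\Pi(v)=\sum_{k\le j}a_k(j)v^{j-k}$. By (6) and the binomial theorem, $(I-z_0P)\Pi=0$.

For real $s\ne j$ close to $j$, write $f_s=g_s+c_s\Theta_s$ with $g_s\in E_\gamma$. Lemma A.3 gives
$$\mathcal Q(s)=Q(z)+c_s\,h_s(0).$$
Suppose that $\mathcal Q$ has no pole at $j$. By (4), $c_s$ is then bounded, so $c_s\to c$ along a sequence $s\to j$. Along this sequence,
$$(I-zP)g_s=PH-c_s(I-zP)\Theta_s$$
converges in $E_\gamma$.

The operator $I-z_0P$ is injective on $E_\gamma$ and has closed range. So $I-zP$ is bounded below, uniformly for $z$ near $z_0$. It follows that $g_s$ converges to some $g\in E_\gamma$.

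The function $g+c(\Theta_j-\Pi)$ belongs to $E_\gamma$ and solves $(I-z_0P)f=PH$. It is bounded, so it equals $u_{z_0}$. This contradicts Lemma A.2 and proves assertion 3. ∎

### B.2 Proofs of Theorem 3.2 and Corollary 3.3

Put $\Delta=\mathcal Q\circ s_+-\mathcal Q\circ s_-$. By Proposition 3.1 and (A4), the poles of $\Delta$ in a small interval $(0,\epsilon)$ are exactly the points $1/\varphi(j)$, $j\in\mathbb N$, that lie there. In particular $\Delta\not\equiv0$.

By (3), $Q-\kappa\tilde Q$ is a polynomial. Lemma A.6, with $\zeta=1/\varphi$, gives $\Delta=\kappa\tilde\Delta$. Listing the poles in decreasing order, we find an integer $d$ such that
$$\mathbb EA^j=\mathbb E\tilde A^{j+d}\qquad(j\ge j_0).$$
The measures $a^{j_0}\,\mathbb P(A\in da)$ and $a^{j_0+d}\,\mathbb P(\tilde A\in da)$ thus have the same moments. By (A2) and Hardy's criterion they are equal, so $\varphi(s)=\tilde\varphi(s+d)$.

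Suppose that $d\ne0$. Then $\tilde\varphi(0)=\tilde\varphi(d)=1$. By strict convexity, $\mathbb E\log\tilde A=\tilde\varphi'(0)$ and $\mathbb E\log A=\tilde\varphi'(d)$ are nonzero and have opposite signs. By Lemma A.1, exactly one of $\mathbb P(N=\infty)$ and $\mathbb P(\tilde N=\infty)$ vanishes. This contradicts (3) as $m\to\infty$. Hence $d=0$, which proves the theorem.

In the growth-fragmentation model, (1) shows that $\varphi$ determines $\theta$ through its domain. It then determines the Mellin transform of $G$. Finally, $\theta$ and $G$ determine the law of $(A,B)$, and hence $p$ and $t_m$. ∎

### B.3 Proof of Theorem 3.4

Put $U_0=X_0-1$. Choose $0<\delta<L$ such that, in both models, $H=1$ on $[0,\delta]$ and $H=0$ on $[L,\infty)$.

Let $V$ be the Markov process that follows $v'=-rv$ and jumps at rate $\lambda$ from $v$ to $(1+v)/Y-1$. These motions are the inverses of the increasing affine maps that drive $X-1$ before absorption, and the latter maps preserve $(-\infty,0]$. Reversing the marked Poisson process on $[0,t]$ therefore gives $\mathbb P(\tau>t)=\mathbb E[H(V_t)\mid V_0=0]$.

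In this subsection we write, for $q>0$,
$$u_q(v)=\int_0^\infty e^{-qt}\,\mathbb E[H(V_t)\mid V_0=v]\,dt,\qquad Q(q)=u_q(0).$$
By hypothesis, $Q-\kappa\tilde Q$ extends to an entire function. Conditioning on the first jump shows that $u_q$ is the unique bounded solution of
$$f=\mathcal R_q(H+\lambda\mathcal Jf), \tag{8}$$
where
$$\mathcal R_qg(v)=\int_0^\infty e^{-(\lambda+q)t}g(ve^{-rt})\,dt,$$
$$\mathcal Jf(v)=\int_v^\infty\mathcal G(v,w)f(w)\,dw,\qquad \mathcal G(v,w)=\frac{1+v}{(1+w)^2}\,G\Big(\frac{1+v}{1+w}\Big).$$

The role of $\varphi$ is now played by the entire function
$$\Psi(s)=-rs+\lambda(\mathbb EY^{-s}-1).$$
On $\mathbb R$ we have $\Psi''>0$ and $\Psi(\pm\infty)=\infty$. Let $s_\pm(q)$ be its two inverse branches, so that $s_-<0<s_+$ for $q>0$. Below, $q=\Psi(s)$ and $\omega=(\lambda+q)/r$.

**Step 1: exact solutions away from 0.** The generator of $V$ sends $(1+v)^s$ to $\Psi(s)(1+v)^s+rs(1+v)^{s-1}$. Accordingly, set
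$$\Theta_s(v)=\sum_{k\ge0}a_k(s)(1+v)^{s-k},\qquad a_k(s)=\prod_{i=1}^k\frac{r(i-1-s)}{\Psi(s-i)-\Psi(s)}. \tag{9}$$
Since $G$ is bounded, $\mathbb EY^{i-s}=O(1/i)$. The $i$th factor in (9) is therefore $1+(\omega-1)/i+O(i^{-2})$, locally uniformly in $s$. It follows that
$$a_\infty(s)=\lim_{k\to\infty}k^{1-\omega}a_k(s)$$
is meromorphic, and that its order at any point is the sum of the orders of the factors.

The series $\Theta_s$ is analytic in $v>0$ and meromorphic in $s$. It solves
$$rv\,\Theta_s'+(\lambda+q)\Theta_s=\lambda\mathcal J\Theta_s. \tag{10}$$
For real $s$ with $q>0$, away from the poles, the Abelian theorem for power series gives
$$v^\omega\Theta_s(v)\to\Gamma(\omega)\,a_\infty(s)\qquad(v\downarrow0), \tag{11}$$
where $\Gamma(\omega)$ is Euler's function. At $s=s_-(q)$, all the factors in (9) are positive.

**Step 2: continuation.** Fix a large disc in the $s$-plane, centred at 0, and an integer $k$ such that $\operatorname{Re}q>-\lambda-rk$ on it. Let $\mathcal B$ be the Banach space of continuous functions on $[0,L]$ that are $C^k$ on $[0,\delta]$.

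We have $\mathcal R_qv^i=v^i/(\lambda+q+ri)$. Subtracting the Taylor polynomial of degree $k-1$ at 0 thus extends $\mathcal R_q$ to a meromorphic family on $\mathcal B$, with principal parts of finite rank. Since $H=1$ on $[0,\delta]$, the function $\mathcal R_qH$ is likewise meromorphic with values in $\mathcal B$.

For $v\le L$, put
$$\mathcal J_0f(v)=\int_v^L\mathcal G(v,w)f(w)\,dw,\qquad\eta_s(v)=\int_L^\infty\mathcal G(v,w)\,\frac{\Theta_s(w)}{\Theta_s(L)}\,dw .$$
The kernel $\mathcal G$ is smooth on $\{v\le w\}$, and vanishes for large $w$ when $v\le L$. Hence $\eta_s$ is meromorphic with values in $\mathcal B$. Also, $\mathcal J_0$ maps $\mathcal B$ boundedly into $C^1[0,L]\cap C^{k+1}[0,\delta]$, so it is compact on $\mathcal B$. Consider the equation
$$(I-T_s)f=\mathcal R_qH,\qquad T_sf=\lambda\mathcal R_q\big(\mathcal J_0f+f(L)\eta_s\big). \tag{12}$$
The family $T_s$ is compact and meromorphic, with principal parts of finite rank.

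Let $s$ be real with $q>0$, and suppose that $\Theta_s$ is finite with $\Theta_s(L)\ne0$. Extend a solution of (12) to $[L,\infty)$ by $c\,\Theta_s$, where $c=f(L)/\Theta_s(L)$. The extension solves (8) on $[0,\infty)$. Indeed, on $[L,\infty)$ both sides of (8) satisfy the same first-order differential equation, by (10), and they agree at $L$. The same argument applies to the homogeneous equations.

For $s=s_-(q)$, the extension is bounded. Uniqueness in (8) then shows that $I-T_s$ is injective, hence invertible, and that the extended solution is $u_q$. In particular,
$$u_q=b(q)\,\Theta_{s_-}\ \text{ on }[L,\infty),\qquad b(q)=\frac{u_q(L)}{\Theta_{s_-}(L)}>0. \tag{13}$$
By the analytic Fredholm theorem, the solution $f_s$ of (12) is meromorphic on the disc. As the disc is arbitrarily large, $\mathcal Q(s)=f_s(0)$ is meromorphic on $\mathbb C$. It satisfies $\mathcal Q(s_-(q))=Q(q)$ for $q>0$.

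**Step 3: the difference between the two sheets.** Let $s=s_+(q)$, with $q>0$ outside a discrete set. We have $\lambda\mathcal R_q\mathcal J=zP$, where $z=\lambda/(\lambda+q)$ and $P$ is the kernel of the pair
$$(A,B)=(e^{-rS'}/Y,\ 1/Y-1),$$
with $S'$ exponential of rate $\lambda+q$ and independent of $Y$. The identity $\Psi(s)=q$ means that $z\,\mathbb EA^s=1$.

Lemma A.3, applied to this pair and to the extended solution, gives $f_s=u_q+c\,h_s$. By (13),
$$c\,\Theta_{s_+}=b(q)\,\Theta_{s_-}+c\,h_{s_+}$$
on $[L,\infty)$. All three functions are analytic in $v>0$, so the identity holds on $(0,\infty)$. Multiply it by $v^\omega$ and let $v\downarrow0$. By (11), $c\,a_\infty(s_+)=b(q)\,a_\infty(s_-)$. Hence
$$\Delta(q):=\mathcal Q(s_+)-\mathcal Q(s_-)=b(q)\,h_{s_+}(0)\,\frac{a_\infty(s_-)}{a_\infty(s_+)}. \tag{14}$$

The factors $b(q)$, $h_{s_+}(0)$ and $a_\infty(s_-)$ are locally bounded away from 0 and $\infty$; for the second, use (4). So the zeros and poles of $\Delta$ come from $a_\infty(s_+)$ alone.

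In (9), at $s=s_+$, a numerator vanishes exactly when $s_+$ is an integer. A denominator vanishes exactly when $\alpha(q)=s_+-s_-$ is an integer. Both zeros are simple, the second because $\Psi'(s_-)\ne\Psi'(s_+)$. Put $q_n=\alpha^{-1}(n)$. On $(0,\infty)$ we obtain
$$\{\text{zeros of }\Delta\}=\{q_n\}_{n\ge1}\setminus\{\Psi(j)\}_{j\ge1},\qquad\{\text{poles of }\Delta\}=\{\Psi(j)\}_{j\ge1}\setminus\{q_n\}_{n\ge1}. \tag{15}$$
In particular $\Delta\not\equiv0$. Lemma A.6, with $\zeta=\Psi$, gives $\Delta=\kappa\tilde\Delta$.

**Step 4: recovery of $r$, $\lambda$ and $G$.** Some poles may be missing from (15), but each missing pole leaves a visible gap among the zeros.

We have $\Psi'(-\infty)=-r$ and $\Psi'(+\infty)=\infty$. Hence $\alpha'(q)\to1/r$ and $q_{n+1}-q_n\to r$, while $\Psi(j+1)-\Psi(j)\to\infty$. Far out, the gaps between consecutive zeros of $\Delta$ therefore have length $r+o(1)$ or $2r+o(1)$, and $r$ is their lower limit.

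A long gap occurs exactly when some $\Psi(j)$ equals some $q_n$. That point is then within $o(1)$ of the midpoint of the gap. So the poles and the midpoints of the long gaps, listed together in increasing order, form the sequence $\Psi(j)+o(1)$, up to a shift of the index.

Consequently $r=\tilde r$, and there is an integer $d$ such that
$$\Psi(j)-\tilde\Psi(j+d)\to0. \tag{16}$$
Consider the signed measure
$$\mu(du)=\lambda\,\mathbb P(1/Y\in du)-\tilde\lambda\,u^d\,\mathbb P(1/\tilde Y\in du).$$
It has compact support in $[1,\infty)$ and no atom. By (16), its moments are bounded. Its Cauchy transform $\sum_jw^{-j-1}\int u^j\,d\mu$ is therefore holomorphic for $|w|>1$, and Stieltjes inversion gives $\mu=0$.

So $\Psi(s)-\tilde\Psi(s+d)$ is constant, and the constant is 0 by (16). If $d\ne0$, then $\Psi'(0)$ and $\tilde\Psi'(0)$ are nonzero and have opposite signs. Now $\Psi'(0)=\lambda\,\mathbb E\log A$ for the pair (1). By Lemma A.1, exactly one of $\mathbb P(\tau=\infty)$ and $\mathbb P(\tilde\tau=\infty)$ would vanish, contrary to the hypothesis. Hence $d=0$, and $\mu=0$ gives $\lambda=\tilde\lambda$ and $G=\tilde G$.

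**Step 5: recovery of $\nu$.** The only factor of (14) that depends on $\nu$ is $b(q)$. Thus $u_q(L)=\kappa\tilde u_q(L)$ for all $q>0$. Put $g=H-\kappa\tilde H$. By uniqueness of Laplace transforms,
$$\mathbb E[g(V_t)\mid V_0=L]=0\quad\text{for almost every }t .$$

Start $V$ from $L$. It equals $Le^{-rt}$ at time $t$ if there has been no jump, which has probability $e^{-\lambda t}$. Otherwise it is larger. Conditioning on everything except the last jump size shows that this second part of its law has a density bounded by $\|G\|_\infty e^{rt}$. Hence, for almost every $t$,
$$|g(Le^{-rt})|\le\|G\|_\infty\,e^{(\lambda+r)t}\int_{Le^{-rt}}^L|g(w)|\,dw .$$
Gronwall's lemma gives $g=0$ almost everywhere on $(0,L)$. Since $g=1-\kappa$ near 0, we get $\kappa=1$. Right-continuity then gives $H=\tilde H$. ∎

### B.4 Proof of Corollary 3.5

**Consistency.** The law of $W_m$ depends continuously on $(\theta,G)$. It has no atom, because $W_m$ is $e^{-rS_1}$ times an independent positive variable. So $t_m(x)$ and $\mathbb P_\xi(N>m)$ are continuous on $\mathcal K$.

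By the strong law of large numbers, almost surely every limit point of $\hat\xi_n$ gives $N$ its true law. By Corollary 3.3 and compactness, $(\hat\theta_n,\hat G_n)\to(\theta,G)$.

It remains to check that $p(x)$ is continuous in $(\theta,G)$. It is lower semicontinuous, being $\sum_mt_m(x)$. This settles the case $\mathbb E\log A\ge0$, where $p(x)=1$.

If $\mathbb E\log A<0$, then $\mathbb EA^\sigma\le c<1$ for some $\sigma\in(0,1)$, uniformly near the true parameter. So $W_m\to W$ in probability uniformly there, and the law of $W$ varies continuously. This law has no atom, for the same reason as before, and $p(x)=\mathbb P(W>x-1)$.

**Lower bound.** Take $\theta=3$, $X_0=2$ and $G$ carried by $[1/4,1/2]$. Then $\mathbb EA^{-1}\le3/4$ and $\mathbb EB^{-1}\le3/2$. By Markov's inequality,
$$\mathbb P(N>M)\le\mathbb P(A_1\cdots A_{M-1}B_M<1)\le2(3/4)^M .$$

Divide $2M+2$ equally spaced points of $[1/4,1/2]$ into consecutive pairs. For $w\in\mathbb R^{M+1}$ with $\|w\|_\infty=1$, let $G_w$ put the masses $(1\pm w_i)/(2M+2)$ on the $i$th pair.

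By the Borsuk–Ulam theorem, there is a $w$ for which $G_w$ and $G_{-w}$ give the same values $t_1(2),\dots,t_M(2)$. These two laws are at Wasserstein distance at least $1/(8(M+1)^2)$. The corresponding laws of the sample are within $2n(3/4)^M$ in total variation. Choose $M$ of order $\log n$ so that this is at most $1/2$. Le Cam's two-point inequality gives the result. ∎

## Appendix C. Discussion on the condition (A3)

In Corollary 3.3, the required order of the moments of $X_0$ grows with $\lambda/r$. No fixed order would do. The counterexample uses quasi-stationary initial laws, as Davis and Pistorius (2015) do for Lévy processes.

**Proposition C.1.** *Let $k\ge1$ be an integer. For all sufficiently large $\theta=\lambda/r$ and every law $G$ on $[1/4,1/2]$, there is an initial law with $\mathbb EX_0^k<\infty$ such that $\mathbb P(N>m)=5^{-km}$ for all $m$.*

**Proof.** By (1), $\varphi(-k)\ge4^{-k}$ and $\varphi(2-\theta)\le\theta\,2^{1-\theta}$. For large $\theta$, there is thus an $s\in(2-\theta,-k)$ with $\varphi(s)=5^{-k}$. We have
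$$\mathbb E_s\log A\ge\log2-\frac1{\theta+s}>0 .$$
Since $B/A=1-Y$, it follows that $1/2\le R<\infty$ almost surely under $\mathbb P_s$.

The function $h_s(v)=\mathbb E_s(v+R)^s$ is therefore bounded, continuous, decreasing and $O(v^s)$. The identity $R=(B_1+R')/A_1$ gives $Ph_s=\varphi(s)h_s$. Take $H=h_s/h_s(0)$. Then $\mathbb EU_0^k<\infty$, and $\mathbb P(N>m)=P^mH(0)=5^{-km}$. ∎
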